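# Finite algorithms are rarely deceived by large games with uniform random payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms with finite memory and finitely many steps of reasoning can be trapped in a cycle without a Nash equilibrium, and the games that do this have positive measure. We ask how large that measure is. Two players have $N$ actions each and independent uniform payoffs. They remember $K\ge1$ periods and reason $n\ge2$ steps, with $K$ and $n$ fixed. They choose at random among their remembered actions and the best responses to the mixed beliefs that their reasoning allows. Among games with a strict Nash equilibrium, the fraction in which play can fail to converge to one is $(2+o(1))(\log N/N)^2$. The fraction with a cycle that supports no equilibrium, pure or mixed, is $N^{-4+o(1)}$ for $(K,n)=(1,2)$. For $n\ge4$, it lies between $N^{-(4K+n-1)+o(1)}$ and $N^{-(4K+n-4)+o(1)}$.

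**Keywords** Algorithm · Learning · Nash equilibrium · Random game · Curb set

## Introduction

This note takes up two questions raised by the impossibility result of Fujiwara-Greve and Nielsen [5]. They fix a class of finite-memory, finite-iteration algorithms, and construct a continuum of games in which these algorithms never reach the unique and strict Nash equilibrium. First, we ask whether such failure is typical. Their construction needs only a game that is large relative to the algorithms, so one might expect fixed algorithms to fail in most large games. Under Lebesgue measure on two-player payoffs in $[0,1]$, the opposite is true. One period of memory, two steps of reasoning and a random choice among behavior rules suffice, from every initial profile, in almost all large games that have a strict equilibrium. We find the asymptotic fraction of exceptions, including the constant.

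Second, we ask what more memory and more reasoning are worth. They do not change that asymptotic fraction, because the typical exception is a cycle around a mixed equilibrium. They do reduce the measure of the games of concern in [5], where the cycle supports no equilibrium at all. This measure is polynomially small in the number of actions. Except at reasoning depth three, we determine its exponent to within an additive constant of three.

The closest earlier results concern responses to pure actions. In large random two-player games, best-response dynamics almost always cycle, while better-response dynamics almost always reach a pure equilibrium if there is one (Amiet et al. [1]; see also Heinrich et al. [6]). Karelas et al. [9] describe the cycles. Johnston et al. [8] obtain positive results for best responses with inertia, but these need at least three players. Our positive result is for two players who never switch to a new action unless it is an exact best response to a belief. Hurkens [7] proved that players of this kind reach a minimal curb set when memory is long enough for the game at hand. Here memory stays fixed while the game grows.

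Three ideas are borrowed. Pei and Takahashi [11] showed that pure and mixed beliefs can rationalize very different numbers of actions in random games. Bárány et al. [2] studied equilibria through convex hulls of random points. The argument that a random exploration either dies early or grows large is standard, and appears in [8].

## Basic model

### Random games

Let $G=(A_1,A_2,u_1,u_2)$, where $A_1$ (the rows) and $A_2$ (the columns) are disjoint sets of $N$ actions. All $2N^2$ payoffs are independent and uniform on $[0,1]$. We call $x(r,c)=1-u_1(r,c)$ the *loss* of row $r$ against column $c$. Asymptotic statements refer to $N\to\infty$, with all other parameters fixed.

Almost surely, $G$ and all its restrictions are *nondegenerate*: a mixed action with $k$ actions in its support has at most $k$ pure best responses. We assume this throughout. Let $b(v)$ be the unique best response to an action $v$. For a nonempty set $Y$ of one player's actions, let $\beta(Y)$ be the set of pure best responses to beliefs on $Y$.

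**Definition 1** (Basu and Weibull [3]) A nonempty set $X\times Y\subset A_1\times A_2$ is a *curb set* if $\beta(Y)\subset X$ and $\beta(X)\subset Y$.

A curb set supports a Nash equilibrium of $G$, namely any equilibrium of the restricted game.

**Remark 1** The values of $b$ are independent and uniform, and the strict equilibria are the 2-cycles of $b$. Their number is asymptotically Poisson with mean one (Powers [12]). This remains true after conditioning on the payoffs against a bounded, $b$-closed set of actions without a 2-cycle, since all factorial moments still tend to one.

**Remark 2** A positive affine transformation of a player's payoffs against a single opposing action amounts to reweighting beliefs without changing their supports. It therefore preserves $b$, $\beta$ and the supports of Nash equilibria.

### Motivating example

**Table 1** A best-response cycle and a strict equilibrium, with $0<y<3$

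| Player 1\2 | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $r_1$ | 3, 0 | 0, 3 | 0, 0 |
| $r_2$ | 0, 3 | 3, 0 | 0, 0 |
| $r_3$ | $y$, 0 | $y$, 0 | 1, 1 |

Suppose that $(r_1,c_1)$ was just played in Table 1. Player 1 may expect player 2 either to repeat $c_1$ or to respond with $c_2$. If $y>3/2$, her best response to equal odds is $r_3$, which opens the way to the equilibrium $(r_3,c_3)$. If $y<3/2$, the cycle is a curb set. In a large random game there are $N-2$ candidates for the role of $r_3$, so an exit usually exists. The difficulty is to show that exits do not merely lead into larger cycles.

## Dynamic model

### Behavior rules

We use the behavior rules of [5]. Fix $K\ge1$ and $n\ge2$. A *history* $h$ is a list of the last $K$ action profiles. An initial profile is identified with its $K$-fold repetition. Let $H_i$ be the set of player $i$'s actions in $h$. For $j\ne i$, define the increasing sets

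$$R_i^1(h)=H_i\cup b(H_j),\qquad R_i^{\ell}(h)=H_i\cup\beta\big(R_j^{\ell-1}(h)\big)\quad(\ell\ge2).$$

An S0-rule chooses an action in $H_i$. An M$n$-rule chooses an action in

$$B_i(h)=\beta\big(R_j^{n-1}(h)\big).$$

The *admissible* actions at $h$ are thus those in $R_i^n(h)$. In each period both players choose admissible actions, and the oldest profile is forgotten. Any sequence of profiles that is possible with $(K,n)=(1,2)$ is possible with all larger parameters.

By always replaying the oldest profile, the players can rotate a history without changing $H_1$ or $H_2$. We may therefore regard each player as having $K$ *slots*, any one of which can be overwritten by an admissible action while all the others are preserved.

### Traps

A set of histories is *closed* if no admissible move leaves it. The repetition of a strict equilibrium is closed by itself.

**Definition 2** A *trap* is a minimal nonempty closed set of histories other than the repetition of a strict equilibrium. Let $S_i$ be the set of player $i$'s actions that occur in it. The *size* of the trap is $|S_1|+|S_2|$. The trap is *deceptive* if $S_1\times S_2$ supports no Nash equilibrium of $G$, pure or mixed.

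A trap contains no action of a strict equilibrium, since one player could repeat that action while the other responds to it. Also, $S_1\cup S_2$ is $b$-closed. It therefore contains a cycle of $b$ of length at least four.

Suppose that the players choose their rules at random, so that each admissible profile always has conditional probability bounded away from zero. Then play almost surely enters a minimal closed set. If there is no trap, play converges almost surely to a strict equilibrium from every initial profile. If there is a trap, it contains a constant history, and from that initial profile no choice of rules reaches a strict equilibrium.

## Possibility of learning

**Proposition 1** *Fix $K\ge1$ and $n\ge2$. In the uniform random game,*

$$\Pr(G\text{ has a trap}\mid G\text{ has a strict Nash equilibrium})=(2+o(1))\left(\frac{\log N}{N}\right)^2 .$$

*Moreover, for all $\varepsilon,L>0$, with probability $1-O(N^{-L})$ every strict equilibrium can be reached from all but at most $N^{\varepsilon}$ of the $N^2$ initial profiles.*

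We need three lemmas. Call an action $v$ *$k$-short* if its orbit $\{v,b(v),b(b(v)),\dots\}$ has at most $k$ elements.

**Lemma 1** *(a) For all $k,\varepsilon,L>0$, with probability $1-O(N^{-L})$ there are at most $N^\varepsilon$ $k$-short actions.*

*(b) For every $L$ there is a $k$ such that the following holds with probability $1-O(N^{-L})$. From every profile containing an action that is not $k$-short, players with $(K,n)=(1,2)$ can bring any given action into play.*

**Proof** (a) Mark $\ell$ distinct actions. From each in turn, follow $b$, marking the actions visited, until an already marked action is hit. Every step reveals a new value of $b$. If the $\ell$ actions are all $k$-short, each walk stops within $k$ steps, which has probability $O(N^{-\ell})$. Hence the number of $k$-short actions has bounded factorial moments of every order, and Markov's inequality applies.

(b) Part (a) and Steps 1 and 2 below also hold if one player has $N-1$ actions.

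*Step 1: one player moves while the other repeats.* Fix a profile $(a,c)$ and condition on $x(\cdot,c)$. By Chernoff's bound, we may assume that at least $N^{0.95}$ rows have $x(r,c)\le N^{-0.04}/2$, and that at most $2N^{0.96}$ have $x(r,c)\le N^{-0.04}$. For a column $d\ne c$, let $\mu(d)$ be the row minimizing

$$N^{-0.9}x(r,c)+x(r,d).\tag{1}$$

Both $b(d)$ and $\mu(d)$ belong to $\beta(\{c,d\})$.

Start a list with the rows $a$ and $b(c)$, and process its distinct rows one at a time. To process $r$, reveal $d=b(r)$. If $d\neq c$ and $d$ is new, reveal $x(\cdot,d)$ and append those of $b(d),\mu(d)$ that are not yet listed. Stop when the list is exhausted or $\lceil N^{0.9}\rceil$ new columns have been found. The list has at most $3N^{0.9}$ rows, and $(r,c)$ is reachable for each listed $r$.

Put $\eta=N^{-0.94}$. Given the past, consider four bad events at a step.

- The column $d$ is old or equals $c$. This has probability at most $2N^{-0.1}$.
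- The column is new and the minimum of (1) exceeds $\eta$. This has probability at most $(1-\eta/2)^{N^{0.95}}\le\exp(-N^{0.01}/2)$.
- The column is new and some listed row has loss at most $\eta$ against it. This has probability at most $3N^{-0.04}$.
- The column is new and $x(b(d),c)\le N^{-0.04}$. This has probability at most $3N^{-0.04}$.

If none occurs, then $x(b(d),d)\le x(\mu(d),d)\le\eta$, so neither row is listed. Also $x(\mu(d),c)\le N^{-0.04}<x(b(d),c)$, so they differ. The step therefore appends two rows.

If the list is exhausted after exactly $j$ steps, it has $j$ rows, so at least $j/2$ steps were bad. This has probability at most $2^j(7N^{-0.04})^{j/2}$. Choose $j_0$ so that the sum over $j>j_0$ is $O(N^{-L-3})$.

An exhausted list contains $a$ and $b(c)$ and is closed under $b\circ b$. If it has at most $j_0$ rows, both $a$ and $c$ are $k$-short for $k=2j_0+1$. Call an action *long* if it is not $k$-short. With probability $1-O(N^{-L-1})$, then, every profile $(a,c)$ with a long action leads to at least $N^{0.9}$ profiles $(r,c)$ with distinct values of $b(r)$. The same holds with the players interchanged.

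*Step 2: many beliefs become available.* Let $(a,c)$ contain a long action. By Step 1 for player 2 and by (a), there is a set $W$ of $\lceil N^{0.8}\rceil$ long columns $w$ with $(a,w)$ reachable. Apply Step 1 to each $(a,w)$. We obtain a set $D_w$ of at least $N^{0.9}$ columns $d$ such that, at some reachable profile, player 1 may hold any belief on $\{w,d\}$.

Put $\rho=N^{-0.6}$. By Chernoff's bound, we may assume that each row and column of $x$ has at most $3N^{0.4}$ entries not exceeding $2\rho$. Remove from $D_w$ the columns in $W$. Remove also the at most $9N^{0.8}$ columns $d$ for which some row has loss at most $2\rho$ against both $w$ and $d$. At least $N^{0.9}/2$ columns remain.

*Step 3: a given row is a best response to one of these beliefs.* Fix a row $r^*$ and apply Steps 1 and 2 to the game $G'$ obtained by deleting it. For each starting profile, the sets $W$ and $D_w$ are independent of $x(r^*,\cdot)$. Except with probability at most $\exp(-N^{0.2})+\exp(-N^{0.3}/2)$, there are $w\in W$ and $d\in D_w$ with $x(r^*,w),x(r^*,d)\le\rho$. Then $r^*$ is the best response in $G$ to equal odds on $w$ and $d$.

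Suppose that $r^*$ could never be played in $G$ from some profile with a long action. Deleting $r^*$ would then change neither the orbits of the two initial actions nor, by induction, the admissible actions at any reachable profile. The belief just found in $G'$ would thus be available in $G$, a contradiction. A union bound over starting profiles and over the $2N$ actions completes the proof. □

**Lemma 2** *For each fixed $m\ge4$, the probability that some trap has size at least $m$ and omits an action is at most $N^{2-m}(\log N)^{O(1)}$.*

**Proof** By Lemma 1(b) with $L=m$, we may assume that all actions of such a trap are $k$-short, for a constant $k$.

*Step 1: the actions of a trap are connected by ties.* Say that two actions *tie over* $Y$ if they are best responses to a common belief on $Y$. The best-response regions form a finite closed cover of the simplex on $Y$. Hence $\beta(Y)$ is connected by ties over $Y$.

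The set $S_1$ is the union of the sets $B_1(h)$ over the trap. Indeed, the histories of the trap whose rows all lie in this union form a closed set, and this set is entered once player 1 has best responded $K$ times.

Next, $B_1(h)$ contains $b(c)$ for each $c\in H_2$, and $b(b(a))$ for each $a\in H_1$. Two histories with a common action therefore have intersecting sets $B_1$. If $h'$ follows $h$ by the move $(a',c')$, then a move $(a',c)$ with $c\in H_2$ gives a history that shares an action with each of them. By minimality, all histories of the trap communicate. So $S_1$ is connected by ties over the sets $R_2^{n-1}(h)$, and likewise for $S_2$.

*Step 2: a bounded witness.* We claim that there are a $b$-closed set $U=U_1\cup U_2$ of bounded size and nonempty sets $P_i\subset U_i\subset A_i$ such that

$$|P_1|+|P_2|\ge m,\quad\text{and each }P_i\text{ is connected by ties over }U_j.\tag{2}$$

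Suppose first that all sets $R_j^{n-1}(h)$ in the trap have at most $2K+m$ elements. Take a tree of ties on $\min\{m,|S_i|\}$ actions of each $S_i$. Let $U$ consist of the orbits of these actions and of the actions in the beliefs that produce the ties.

Otherwise, choose a history $h$ that violates this bound, and the least $\ell$ with $|R_i^\ell(h)|>2K+m$ for some $i$. Then $\ell\ge2$, the set $Y=R_j^{\ell-1}(h)$ has at most $2K+m$ elements, and $|\beta(Y)|>m$. Let $P_i$ be a connected $m$-subset of $\beta(Y)$, let $P_j$ be one action of $Y$, and let $U$ consist of the orbits of $P_i\cup Y$.

In both cases $|U|$ is bounded in terms of $K$, $m$ and $k$.

*Step 3: the probability of a witness.* Fix $U$, the values of $b$ on $U$, the sets $P_i$, and a spanning tree on each $P_i$. For a given size of $U$ there are $O(N^{|U|})$ choices.

Put $\delta=(\log N)^2/N$ and condition on the losses on $U_1\times U_2$. The rows outside $U_1$ are independent uniform points of $[0,1]^{U_2}$. None of them may beat $b(c)$ against $c\in U_2$. If $r$ and $r'$ tie over $U_2$, none may lie coordinatewise below the midpoint of $x(r,\cdot)$ and $x(r',\cdot)$. This excludes a box of volume at least $2^{-|U_2|}\prod_c\max\{x(r,c),x(r',c)\}$. Hence, apart from an event of probability $\exp(-\Omega((\log N)^2))$, the witness requires

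$$x(b(c),c)\le\delta\quad\text{for every }c\in U_2,\tag{3}$$

$$\prod_{c\in U_2}\max\{x(r,c),x(r',c)\}\le\delta\quad\text{for every tree edge }rr'\text{ in }P_1.\tag{4}$$

For each $c\in U_2$, root the tree at $r_c=b(c)$ if $b(c)\in P_1$, and at any fixed $r_c\in P_1$ otherwise. Assign to each edge its endpoint farther from the root. This is a bijection from the edges to $P_1\setminus\{r_c\}$. Multiplying (4) over the edges therefore gives

$$\prod_{c\in U_2}\ \prod_{r\in P_1\setminus\{r_c\}}x(r,c)\le\delta^{|P_1|-1}.\tag{5}$$

No entry appears in both (3) and (5). A product of $q\ge1$ independent uniform variables is at most $z$ with probability $z\sum_{\ell<q}(\log(1/z))^\ell/\ell!$. So (3) and (5) together have probability at most $\delta^{|U_2|+|P_1|-1}(\log N)^{O(1)}$.

Player 2's payoffs are independent of player 1's and satisfy the analogous bound. Multiplying the two bounds by $O(N^{|U|})$ gives $N^{2-|P_1|-|P_2|}(\log N)^{O(1)}$. The lemma follows from (2). □

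**Lemma 3** *The actions of a trap of size four form a curb set. A trap of size at most five is not deceptive.*

**Proof** We may assume $|S_2|=2$ and $|S_1|\le3$. The trap contains a 4-cycle of $b$. While player 1 repeats any row, player 2 can move between the two columns by $c\mapsto b(b(c))$. So every profile $(a,c)\in S_1\times S_2$ occurs.

At $(a,c)$, the players may hold any beliefs on $\{c,b(a)\}$ and on $\{a,b(c)\}$. These sets include $S_2$ and every pair of rows in $S_1$, which proves the first claim. By nondegeneracy, an equilibrium of the game restricted to $S_1\times S_2$ uses at most two rows. All best responses to it in $G$ thus lie in the trap, so it is an equilibrium of $G$. □

**Proof of Proposition 1** The second assertion follows from Lemma 1, because a strict equilibrium can be reached once either of its actions has been played.

If $G$ has a strict equilibrium, every trap omits an action. By Lemma 2, traps of size at least five contribute at most $N^{-3}(\log N)^{O(1)}$. By Lemma 3, a trap of size four gives a 4-cycle of $b$ that is a curb set. Conversely, every such cycle contains a trap. It remains to count these cycles.

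There are $N^2(N-1)^2/2$ possible 4-cycles, each present with probability $N^{-4}$. Condition on one of them and on the minimal losses in its two columns. By Remark 2, we may rescale these columns so that the minima are zero and the other losses are independent and uniform on $[0,1]$. The two rows of the cycle become points $(X,0)$ and $(0,Y)$. They are the only best responses to beliefs on the two columns exactly when no other row lies in the triangle that they span with the origin. Since $XY$ has density $\log(1/z)$, this has probability

$$\int_0^1(1-z/2)^{N-2}\log(1/z)\,dz=(2+o(1))\frac{\log N}{N}.$$

The same holds independently for player 2. Hence the expected number of curb 4-cycles is $\lambda=(2+o(1))(\log N/N)^2$.

Distinct overlapping cycles exclude each other, and the events for disjoint cycles are independent. By Bonferroni's inequalities and Remark 1, the probability that $G$ has both a curb 4-cycle and a strict equilibrium is $(1-e^{-1}+o(1))\lambda+O(\lambda^2)$. Dividing by $1-e^{-1}+o(1)$ gives the result. □

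Mixed beliefs are essential here. If the players iterate best responses to pure actions only, as in the S-rules of [5], they never leave the orbits of the two initial actions. From a given initial profile they then reach an equilibrium with probability tending to zero (Amiet et al. [1]), whatever their memory and depth.

## The measure of deception

**Proposition 2** *Fix $K\ge1$ and $n\ge2$. Let $p_N$ be the probability that the uniform random game has a deceptive trap, conditional on its having a strict Nash equilibrium. There are constants $\gamma,C>0$ such that, for all large $N$,*

$$\gamma N^{-\overline\theta}\le p_N\le N^{-\underline\theta}(\log N)^C,$$

*where the exponents are given in Table 2.*

**Table 2** Bounds on the exponent of deception

| Parameters | $\underline\theta$ | $\overline\theta$ |
|---|---|---|
| $n=2,\ K=1$ | $4$ | $4$ |
| $n=2,\ K\ge2$ | $2K$ | $2K+3$ |
| $n=3$ | $2K$ | $4K+2$ |
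| $n\ge4$ | $4K+n-4$ | $4K+n-1$ |

**Proof of the upper bound** By Lemma 2, it suffices to show that a deceptive trap has size at least $\underline\theta+2$. Lemma 3 does this for $(K,n)=(1,2)$.

For the other cases we use the path of Lemke and Howson [10] (see also von Stengel [13]). In a nondegenerate game, for each row $a$, this is a finite sequence of mixed profiles $(p,q)$ from $(a,b(a))$ to a Nash equilibrium. It has two properties.

- At each step only one player's mixture changes. Its support gains at most one action, which is a best response to the other mixture.
- At each profile, every action in either support, except possibly $a$, is a best response to the other mixture.

Choose $a\in S_1$. As long as both supports have at most $K$ actions, the players can follow the path by keeping the supports in their slots. The trap supports no equilibrium, so some support eventually has $K+1$ actions.

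Nondegeneracy gives $|\operatorname{supp}q|\le|\operatorname{supp}p|$ along the path. The first such step therefore goes from $(p,q)$ to $(p',q)$ with $|\operatorname{supp}p'|=K+1$. Hence $|S_1|\ge K+1$. By symmetry $|S_2|\ge K+1$, which settles $n=2$ and $n=3$.

Now let $n\ge4$. At the step just described, $q$ has at least $K$ best responses. So its support has $K$ columns, all of them best responses to $p$. We have thus reached a history with $|\beta(H_1)|\ge K$. Since the trap contains no curb set,

$$\beta(\beta(Y))\not\subset Y\quad\text{whenever }\emptyset\ne Y\subset S_2\text{ and }\beta(Y)\subset S_1.\tag{6}$$

Keep player 1's slots fixed and start with $Y=\beta(H_1)\subset R_2^2$. By (6), there is a column outside $Y$ in $\beta(\beta(Y))\subset R_2^4$, and it is admissible. Store it in one of player 2's slots and add it to $Y$. We still have $Y\subset R_2^2$. Doing this once for each slot gives a history with $|R_2^2|\ge2K$.

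At this history, (6) shows that every two further steps of reasoning add a column. Therefore

$$|S_2|\ge\big|R_2^{2\lfloor n/2\rfloor}\big|\ge2K+\lfloor n/2\rfloor-1,\tag{7}$$

and likewise for $S_1$. For even $n$, the size is thus at least $4K+n-2$. For odd $n$, suppose that equality held throughout (7) for both players. Then each $S_i$ would equal $R_i^{n-1}$ at some history of the trap, so $S_1\times S_2$ would be a curb set. The size is therefore at least $4K+n-2$ in this case too. □

**Proof of the lower bound** Put $m=\overline\theta+2$. We construct a small game and show that a copy of it occurs with probability of order at least $N^{2-m}$.

*Step 1: a ladder.* Take actions $v_0,\dots,v_m$, with even indices for rows and odd indices for columns. Let $J(k)$ be the set of positive integers among $k-1,k-3,\dots$. Give $v_k$, against the opposing action $v_l$, the payoff

$$\sum_{j\in J(k)}m^{-j}\big(m\,\mathbf 1\{j=l\}-1\big).$$

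If $v_j$ has probability $w_j$, the expected payoff of $v_{j+1}$ exceeds that of $v_{j-1}$ by

$$m^{-j}(mw_j-1).\tag{8}$$

Let $V=\{v_0,\dots,v_{m-1}\}$. The ladder has three properties.

1. If $v_k$ is a best response to a belief on opposing actions in $V$, the support of that belief contains $v_j$ for all $j\in J(k)$.
2. We have $b(v_1)=v_2$ and $b(v_2)=v_3$. The unique best response to every other column in $V$ is $v_0$, and to every other row in $V$ it is $v_1$.
3. No Nash equilibrium is supported in $V$.

For property 1, suppose $w_j=0$ for some $j\in J(k)$. The payoff of $v_k$ minus that of $v_{j-1}$ is then at most $-m^{-j}+(m-1)\sum_{i\ge j+2}m^{-i}<0$. Property 2 follows from property 1 and (8).

For property 3, let $j<m$ be the highest index used in an equilibrium. The profile $(v_0,v_1)$ is not an equilibrium, so $j\ge2$. By property 1, all of $v_1,\dots,v_j$ are used. By (8), $w_l=1/m$ for $2\le l<j$, and $w_j\le1/m$. The rows other than $v_0$ then have total probability less than one, so $v_0$ is used. Indifference between $v_0$ and $v_2$ gives $w_1=1/m$. But now the columns have total probability less than one, a contradiction.

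By compactness, properties 1–3 survive small perturbations of the payoffs. They also survive the transformations of Remark 2.

*Step 2: the players cannot leave $V$.* Consider a history with actions in $V$. First let $n=2$. A best response $v_k$ requires $\lfloor k/2\rfloor$ opposing actions of positive index in the belief. By property 2, a belief contains at most $K+2$ such columns, or at most $K+1$ such rows. Hence $k\le2K+4$. If $K=1$, a belief contains at most two actions, so $k\le5$. In both cases $k<m$.

For $n\ge3$, let $\nu(k)$ be the number of remembered actions, of either player, among $v_1,\dots,v_{k-1}$. We show by induction on $\ell\le n$ that every best response $v_k$ computed at step $\ell$ satisfies

$$k\le\ell+2\nu(k).\tag{9}$$

Since $\nu(k)\le2K$, this gives $k\le n+4K=m-1$, so each step of the reasoning stays in $V$.

If all $v_j$ with $j\in J(k)$ are remembered, then $k\le1+2\nu(k)$. This covers $\ell=1$. Otherwise, let $j$ be the largest index in $J(k)$ such that $v_j$ is not remembered. Then $v_j$ was computed at step $\ell-1$, so $j\le\ell-1+2\nu(j)$. Also $\nu(k)\ge\nu(j)+(k-j-1)/2$. These two inequalities give (9).

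*Step 3: placing the ladder in $G$.* Use Remark 2 to turn player 1's ladder payoffs into losses $\xi$. Arrange that $\xi(v_0,c)=0$ for the columns $c\in V\setminus\{v_1\}$, and that all other losses against columns in $V$ lie in $(0,1)$. Fix a small $\varepsilon>0$.

Call a sequence $(v_0,\dots,v_m)$ of distinct actions of $G$, alternately rows and columns, a *copy* if the following conditions hold.

- For every ladder row $r$, we have $|Nx(r,v_1)-\xi(r,v_1)|<\varepsilon$.
- For every column $c\in V\setminus\{v_1\}$, we have $x(v_0,c)<1/N$, and $|x(r,c)-\xi(r,c)|<\varepsilon$ for the other ladder rows $r$.
- Every row outside the ladder has loss greater than $1/N$ against every column in $V$.
- The corresponding conditions hold for player 2, with $(v_1,v_2)$ in place of $(v_0,v_1)$.

Against $V$, actions outside a copy are strictly dominated by $v_0$ or $v_1$. For small $\varepsilon$ and large $N$, properties 1–3 therefore hold in $G$. By Step 2, the histories with actions in $V$ form a closed set, and this set contains a deceptive trap.

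The conditions confine $(m+1)+(m-2)$ entries to intervals of length $\Theta(1/N)$. The remaining conditions have probability $\Theta(1)$. There are $\Theta(N^{m+1})$ sequences, so the number $Z$ of copies satisfies $EZ=\Theta(N^{2-m})$.

Being a copy depends only on the payoffs against $V$. Sequences with disjoint sets $V$ thus give independent events. Two copies with overlapping sets $V$ have the same 4-cycle of $b$, by property 2. Only boundedly many copies have a given 4-cycle, because the ladder actions are exactly those with loss below $1/N$ against $v_1$ or $v_2$. Hence

$$EZ^2\le O(EZ)+(EZ)^2=O(EZ).$$

Let $Z'=Z$ if $G$ has exactly one strict equilibrium, and $Z'=0$ otherwise. By Remark 1, $EZ'=(e^{-1}+o(1))EZ$. The Cauchy–Schwarz inequality gives

$$\Pr(Z'>0)\ge\frac{(EZ')^2}{EZ^2}=\Omega(N^{2-m}).\qquad\square$$

The reason behind both propositions is that the actions of a trap must be joined by ties, and each tie costs a factor of about $N$. The cheapest trap has four actions and is a curb set, which no memory or reasoning can escape. A deceptive trap must be too large for the players to survey, so its cost grows with $K$ and $n$.

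## Concluding remarks

### Extensions

First, Proposition 1 does not require knowledge of the opponent's payoffs if $K\ge2$. Suppose that the admissible actions are only those in $H_i\cup\beta(H_j)$, in the spirit of Hurkens [7]. After $(a,c)$, the players can play $(b(c),b(a))$. They then remember $\{a,b(c)\}$ and $\{c,b(a)\}$, and can make any move open to $(1,2)$-players at $(a,c)$. Curb 4-cycles still confine them. Both assertions of Proposition 1 therefore hold for these players.

Second, a curb set that is not the whole game and has no strict equilibrium contains a trap that omits an action. Hence, with probability $1-O((\log N/N)^2)$, every minimal curb set of $G$ is a strict equilibrium or the whole game. For uniform payoffs, this proves a dichotomy of the kind observed experimentally by Benisch et al. [4].

Third, some assumption on the payoff distribution is needed, unlike in the ordinal results of [1, 6, 8]. Suppose instead that $\Pr(u>z)=1/z$ for $z\ge1$, and condition on a 4-cycle. With probability tending to one, the maxima $M,M'$ of its two columns lie in $[N^{0.9},N^{1.1}]$, each exceeds its runner-up by at least $N^{0.9}$, and no other row has both payoffs above $N^{2/3}$. The payoffs $u,u'$ of every other row then satisfy

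$$u/M+u'/M'\le1-N^{-1/5}+N^{-7/30}<1.$$

That row is thus strictly dominated, on these columns, by a mixture of the two rows of the cycle. The same holds for player 2, so the cycle is a curb set with probability tending to one. Since a 4-cycle exists with probability bounded away from zero, traps are not rare under this distribution.

### Practical possibility and future directions

Fujiwara-Greve and Nielsen [5] point out that escaping cycles by trying arbitrary actions is costly in routine tasks. In most large uniform games this remedy is unnecessary for eventual convergence. Randomness in the choice of behavior rule, which their model already permits, is enough.

Several questions remain. We have found the exact exponent of deception only for $(K,n)=(1,2)$, and our bounds for $n=3$ are far apart when $K$ is large. We have not estimated the time to convergence. Finally, we condition on the existence of a strict equilibrium. The games in our lower bound have exactly one pure equilibrium, but they may have mixed equilibria outside the trap. We do not know how common deception is among games whose equilibrium is unique even in mixed actions.
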